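\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{mthm}{Theorem}
\renewcommand{\themthm}{\Alph{mthm}}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Universality in equivariant bifurcation]{Universality of quadratic equivariants and generic symmetry breaking bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be a linear space of homogeneous quadratic vector fields, defined over the rationals. We prove that $E$ is the space of quadratic equivariants of an absolutely irreducible representation of a finite group, restricted to a fixed point space, if and only if $E$ is closed under taking gradient parts. Symmetry can therefore force highly degenerate behaviour on a generic one-parameter steady-state bifurcation. We determine the initial exponents of generic solution branches, answering a question of Arjevani and Field: the amplitude grows like $|\lambda|^\beta$, where $\beta$ can be any rational number in $[1/2,1]$ and no other. We also show that every hyperbolic set of a flow is forced by some absolutely irreducible representation. Finally, we prove that every isolated function singularity defined over the rationals occurs in the quadratic bifurcation equations for the tensor product of two standard representations of symmetric groups.
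\end{abstract}

\maketitle

\section{Introduction}

This article asks what a finite symmetry group can force on a generic steady-state bifurcation. At quadratic order the answer turns out to be almost anything. We first describe the questions that led to the work and then state the results.

\subsection{Motivation and background}

A generic steady-state bifurcation of a fully symmetric equilibrium reduces to a family
\begin{equation}\label{eq:intro}
x'=\lambda x+Q(x)+T(x)+\cdots
\end{equation}
on an absolutely irreducible representation $(V,G)$. Here $Q$ and $T$ are quadratic and cubic equivariants. Field's stability theorem \cite{F89,F07} shows that the equilibria of a generic family lie on finitely many $C^1$ branches. It says little about the shape of these branches.

Some representations are completely understood. On the standard representation $\fs_k$ of the symmetric group $S_k$, generic branches are smooth, follow axes of symmetry, and have amplitude of order $|\lambda|$ or $|\lambda|^{1/2}$ \cite{FR89,FR92}. Arjevani and Field \cite{AF} used this classification to model the creation of spurious minima in shallow neural networks, and to construct minimal models of forced symmetry breaking. Their paper raises two problems.

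The first concerns exponents. A branch of a generic analytic family has a parametrization $x=t^pv+\cdots$, $\lambda=\pm t^q$, with $p$ minimal. If $Q(v)\neq0$ (type S), then $q=p$. If $Q(v)=0$ (type C), only the inequality $q>p$ is obtained in general, and the case $p<q<2p$ is left unresolved \cite[\S\S3.5, 3.8]{AF}. The issue is whether symmetry can produce a generic growth law that is neither transcritical nor pitchfork.

The second concerns the reach of the explicit theory. The tensor product $\fs_k\boxtimes\fs_n$ is a constituent of the weight space of a shallow network. In \cite[\S\S4, 5]{AF} it is expected that the methods for $\fs_k$ carry over to this representation, and perhaps to all representations with gradient quadratic equivariants.

Earlier general results on quadratic equivariants concern the instability of branches \cite{IG,CLM}. Examples show that generic branches need not be axial \cite{FR89}, and that odd dimensional fixed point spaces may be absent \cite{LM}. For $S_k\times S_n$, combinatorial solution patterns are studied in \cite{FGSBL}. Steady-state bifurcation can also produce limit cycles \cite{FS} and chaos \cite{GW}, for suitable ranges of the Taylor coefficients. Unusual exponents are familiar in coupled cell networks \cite{SG,RS}, where the architecture can force a nilpotent linear part or the vanishing of low order terms. In \eqref{eq:intro}, however, the linear part is $\lambda I$ and the term $\|x\|^2x$ is always available. We know of no earlier generic branch of \eqref{eq:intro} with $p<q<2p$.

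\subsection{Outline of paper and main results}

Section~\ref{sec:gen} fixes notation. We call a property \emph{forced} on $(V,G)$ if it holds for every smooth family \eqref{eq:intro} for which $(Q,T)$ lies outside a fixed proper algebraic set. This is stronger than holding for some open set of coefficients.

The \emph{gradient part} of a homogeneous quadratic vector field $Q$ is
\[
Q^\sharp=\tfrac13\nabla\ip{Q(x)}{x}.
\]
It is equivariant whenever $Q$ is. Section~\ref{sec:real} shows that there is no other constraint.

\begin{mthm}\label{A}
Let $E$ be a linear space of homogeneous quadratic vector fields on $\real^n$, spanned by fields with rational coefficients. The following are equivalent.
\begin{enumerate}
\item $Q^\sharp\in E$ for all $Q\in E$.
\item There are an absolutely irreducible representation $(V,G)$ of a finite group, a subgroup $H$, and an isometry $V^H\cong\real^n$ such that the restrictions to $V^H$ of the quadratic equivariants are exactly the elements of $E$.
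\end{enumerate}
Given $N\ge3$, we may require in (2) that every homogeneous vector field on $\real^n$ of degree $d\in[3,N]$ is the restriction of an equivariant of degree $d$.
\end{mthm}

In Section~\ref{sec:exp} we use this to solve the first problem. The \emph{type} $(p,q)$ of a branch is its pair of initial exponents (Definition~\ref{def:type}).

\begin{mthm}\label{B}
\leavevmode
\begin{enumerate}
\item For all integers $1\le p\le q\le2p$, a branch of type $(p,q)$ is forced on some absolutely irreducible representation of a finite group.
\item On every such representation, all non-trivial branches of a generic polynomial family of sufficiently high degree satisfy $p\le q\le2p$. If the quadratic equivariants are gradient, then $q\in\{p,2p\}$.
\end{enumerate}
In particular, the exponents $\beta$ for which $\|x\|\asymp|\lambda|^\beta$ occurs generically are exactly the rational numbers in $[1/2,1]$.
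\end{mthm}

Section~\ref{sec:dyn} gives the corresponding result for dynamics.

\begin{mthm}\label{C}
Let $\Lambda$ be a compact hyperbolic set of a smooth flow. There are an absolutely irreducible representation $(V,G)$ of a finite group and a subgroup $H$ on which the following is forced. For all small $\lambda\ne0$, the flow has an invariant set $\Lambda_\lambda\subset V^H$ which is hyperbolic in $V^H$, is orbit equivalent to $\Lambda$, and lies at distance of order $|\lambda|$ from the origin.
\end{mthm}

Thus there are symmetry groups for which \emph{every} generic steady-state bifurcation is chaotic.

The groups in Theorem~\ref{A} are built for the purpose. Section~\ref{sec:tensor} addresses the second problem, and shows that a similar universality already holds for $\fs_k\boxtimes\fs_n$. This is the space of real $k\times n$ matrices with zero row and column sums. After scaling, its quadratic bifurcation equation is $\nabla\Phi=0$, where
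\begin{equation}\label{eq:Phi}
\Phi(x)=\tfrac12\sum x_{ij}^2-\tfrac13\sum x_{ij}^3 .
\end{equation}
There are no free coefficients.

\begin{mthm}\label{D}
\leavevmode
\begin{enumerate}
\item Let $g(s_1,\dots,s_d)$ be a rational polynomial with no terms of degree less than three, and let $N\ge\max(3,\deg g)$. For some $k,n$, the function $\Phi$ has a critical point on $\fs_k\boxtimes\fs_n$ at which it is stably equivalent to $cg+O(\|s\|^{N+1})$, with $c>0$. If $g$ has finite Milnor number, the remainder can be omitted.
\item For every $p\ge2$, a branch of type $(p,p)$ is forced on $\fs_k\boxtimes\fs_n$ for some $k,n$. This branch is not $C^{1,\gamma}$ for any $\gamma>1/p$.
\end{enumerate}
\end{mthm}

Theorems~\ref{A} and~\ref{D} are in the spirit of the universality theorems of algebraic geometry \cite{V}, although the methods are unrelated.

\section{Generic equivariant bifurcation}\label{sec:gen}

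\subsection{Preliminaries and notation}

Throughout, $G$ is a finite group acting orthogonally and non-trivially on a real inner product space $V$. The representation is \emph{absolutely irreducible} if only scalar maps commute with $G$. The fixed point space $V^H$ of a subgroup $H$ is mapped to itself by every equivariant vector field.

A quadratic field $A$ is \emph{conservative} if $\ip{A(x)}{x}=0$ for all $x$. We have $A^\sharp=0$ for conservative $A$, and $(\nabla C)^\sharp=\nabla C$ for a cubic form $C$. Hence the span of $A$ and $\nabla C$ always satisfies condition (1) of Theorem~\ref{A}.

\subsection{Families and solution branches}

A \emph{family} is a $C^\infty$ equivariant map $f(x,\lambda)=\lambda x+F(x,\lambda)$, where $F$ and $D_xF$ vanish at $x=0$. Let $Q_f$ and $T_f$ be the quadratic and cubic terms of $F(\cdot,0)$. By Taylor's theorem,
\begin{equation}\label{eq:blow}
r^{-2}f(ru,r\mu)=\mu u+Q_f(u)+rR(r,u,\mu),
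\end{equation}
where $R$ is smooth and $R(0,u,\mu)=T_f(u)+\mu Q'(u)$ for some quadratic equivariant $Q'$.

A \emph{solution branch} is a $C^1$ embedded arc of zeros of $f$ starting at $(0,0)$. It is \emph{non-trivial} if $x\neq0$ away from this point. Along such a branch $\lambda\|x\|^2=-\ip{F}{x}$, and so $\lambda=O(\|x\|)$.

\begin{Def}\label{def:type}
A non-trivial branch has \emph{type $(p,q)$} if it has a $C^\infty$ parametrization
\[
x(t)=t^pv+O(t^{p+1}),\qquad \lambda(t)=ct^q+O(t^{q+1}),\qquad t\ge0,
\]
with $v\ne0$, $c\neq0$, and $p$ as small as possible.
\end{Def}

\begin{rem}\label{rem:min}
Any curve of zeros of this form has $q\ge p$, and is a $C^1$ branch in the parameter $t^p$. Suppose that some linear functional on $V$ vanishes along $x(t)$ to order exactly $p+1$. Then it has size $\|x\|^{1+1/p}$ on the branch. It follows that $p$ is minimal and that the branch is not $C^{1,\gamma}$ for $\gamma>1/p$.
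\end{rem}

\subsection{The stability theorem}

We use the following form of Field's theorem; see \cite{F89}, \cite[Chap.~7]{F07} and \cite[\S\S2.6, 3.5]{AF}. It is needed only for Theorem~\ref{B}(2).

\begin{thm}\label{thm:field}
Let $(V,G)$ be absolutely irreducible and let $N$ be sufficiently large. The space of polynomial families $\lambda x+F(x)$ of degree at most $N$ has an open and dense subset $\mathcal S^N$ with the following property. For $f\in\mathcal S^N$, the non-trivial zeros near $(0,0)$ form finitely many branches, each having a real analytic parametrization with $\lambda\not\equiv0$.
\end{thm}

\section{Quadratic equivariants on fixed point spaces}\label{sec:real}

\subsection{Sketch of the proof}

Our representation consists of skew-symmetric matrices supported on the edges of a graph. The group acts by sign changes at the vertices and by graph automorphisms. Groups of this monomial kind are a standard source of examples \cite{FR92,F07}.

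Quadratic equivariants correspond to orbits of ordered triangles. By skew-symmetry, a triangle makes no contribution if the group induces every permutation of its vertices. We start with a coloured graph that has many triangles of each colour pattern, and mark those needed to write down $E$. We then enlarge the graph and the group so that all edges are equivalent and all unmarked triangles of the original graph are fully symmetric.

\subsection{A coloured tournament}

Let $\ell\equiv2n+1\pmod{4n}$ be a large prime; such primes exist by Dirichlet's theorem. Set $\FF=\FF_\ell$. The subgroup $K\subset\FF^*$ of index $2n$ has odd order, so its cosets can be listed as $\pm K_1,\dots,\pm K_n$. Let $e_1,\dots,e_n$ be the standard basis of $\real^n$ and define
\[
c(t)=\pm e_a\quad\text{for } t\in\pm K_a .
\]
Let $B$ be the group of maps $v\mapsto\kappa v+\beta$ with $\kappa\in K$, $\beta\in\FF$. It has odd order and acts freely on ordered pairs $(v,w)$ of distinct points. Its orbits on such pairs are the level sets of $c(w-v)$.

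The \emph{pattern} of a tuple $(v_1,\dots,v_m)$ of distinct points is
\[
\big(c(v_2-v_1),\,c(v_3-v_2),\dots,c(v_1-v_m)\big).
\]

\begin{lemma}\label{lem:patterns}
Fix $M$ and $N$. The following hold for all sufficiently large $\ell$.
\begin{enumerate}
\item Every element of $\{\pm e_1,\dots,\pm e_n\}^m$, $3\le m\le N+1$, is a pattern.
\item Any list of $M$ patterns of length three, repetitions allowed, is realized by $M$ triples whose $M|B|$ translates under $B$ have distinct underlying sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For a coset $L$ of $K$, put $\widehat L(\xi)=\sum_{t\in L}e^{2\pi i\xi t/\ell}$. Expanding the indicator function of $L$ in multiplicative characters, and using the bound for Gauss sums, gives $|\widehat L(\xi)|\le\sqrt\ell$ for $\xi\ne0$. The number of $m$-tuples whose cyclic differences lie in given cosets $L_1,\dots,L_m$ is therefore
\[
\sum_{\xi\in\FF}\prod_{i=1}^m\widehat L_i(\xi)=|K|^m+O(\ell^{1+m/2}).
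\]
Only $O(\ell^{m-1})$ tuples have a repeated entry. Each pattern thus occurs $(1+o(1))(\ell/2n)^m$ times, proving (1).

A non-identity element of $B$ fixes at most one point and has odd order. If it preserves a three-element set, it must have order three. There are at most $2\ell$ such elements, so $O(\ell^2)$ triples have an underlying set with non-trivial stabilizer. Exclude these, and choose the $M$ triples in turn. Each choice excludes at most $6|B|=O(\ell^2)$ further triples. This proves (2).
\end{proof}

\subsection{Enlarging the group}

The next lemma is a weak equivariant version of the theorems of Hrushovski \cite{Hr} and Herwig \cite{He} on extending partial isomorphisms. We give a direct proof.

\begin{lemma}\label{lem:ext}
Let a finite group $B$ act on a finite set $\Omega_0$. For $1\le j\le J$, let $\mathcal R_j$ be a $B$-invariant set of $m_j$-tuples of distinct points. There are a finite group $P$, a homomorphism $B\to P$, and a finite $P$-set $\Omega$ containing $\Omega_0$ as a $B$-subset, with the following property. A bijection $\phi:S\to S'$ between subsets of $\Omega_0$ is induced by an element of $P$ if and only if
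\[
\phi(\mathcal R_j\cap S^{m_j})=\mathcal R_j\cap(S')^{m_j}\quad\text{for all } j.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\{(j,i): 1\le j\le J,\ 1\le i\le m_j\}$. A \emph{word} $w$ is a map from a non-empty subset of $\Omega_0$ to $\Sigma$. Write $|w|$ for the size of its domain. Set $\chi(w)=1$ if $w$ is the map $v_i\mapsto(j,i)$, $1\le i\le m_j$, for some $(v_1,\dots,v_{m_j})\in\mathcal R_j$. Otherwise set $\chi(w)=0$.

By downward induction on $|w|$, define
\[
\nu(w)=D_{|w|}+\chi(w)-\sum_{w'\supsetneq w}\nu(w'),
\]
choosing each integer $D_s$ so large that $\nu(w)>0$ whenever $|w|=s$. The function $\nu$ is $B$-invariant. Hence $B$ acts on the set
\[
Z=\{(w,h):1\le h\le\nu(w)\}.
\]
Let $P$ be the full symmetric group of $Z$, and let $\Omega$ be the set of all maps $Z\to\Sigma\cup\{0\}$. For $v\in\Omega_0$, define $\hat v\in\Omega$ by $\hat v(w,h)=w(v)$ if $v$ is in the domain of $w$, and $\hat v(w,h)=0$ otherwise. The map $v\mapsto\hat v$ is $B$-equivariant and injective. By construction, for every word $w$,
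\begin{equation}\label{eq:count}
\#\{z\in Z:\hat v(z)=w(v)\text{ for all }v\in\operatorname{dom}w\}=D_{|w|}+\chi(w).
\end{equation}

Two tuples of maps on $Z$ lie in the same $P$-orbit exactly when they take each tuple of values equally often. By inclusion--exclusion, these frequencies for $(\hat v)_{v\in S}$ determine, and are determined by, the numbers \eqref{eq:count} with $\operatorname{dom}w\subset S$. Thus $\phi$ is induced by $P$ if and only if it preserves $\chi$, which is the stated condition.
\end{proof}

\subsection{Proof of Theorem~\ref{A}}

If $Q$ is equivariant, then $\ip{Q(x)}{x}$ is invariant. Its gradient is equivariant, and on $V^H$ it agrees with the gradient of the restricted function. So (2) implies (1). Now assume (1).

\subsubsection*{Marking}
Choose a basis $Q^1,\dots,Q^r$ of $E$, and regard each $Q^j$ as a symmetric bilinear map. After scaling, the trilinear forms
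\[
\tau^j(x,y,z)=\ip{x}{Q^j(y,z)}
\]
have integer coefficients. Write each $\tau^j$ as a sum of terms $\ip{c_1}{x}\ip{c_2}{y}\ip{c_3}{z}$, with $c_i\in\{\pm e_1,\dots,\pm e_n\}$ and repetitions allowed. Apply Lemma~\ref{lem:patterns}(2) to the list of all these patterns $(c_1,c_2,c_3)$. Let $\mathcal R_j$ be the union of the $B$-orbits of the triples chosen for $\tau^j$.

For $4\le m\le N+1$ and $\alpha\in\{1,\dots,n\}^m$, let $\mathcal R_\alpha$ be the $B$-orbit of one tuple with pattern $(e_{\alpha_1},\dots,e_{\alpha_m})$. Apply Lemma~\ref{lem:ext} to $\Omega_0=\FF$ and all the sets $\mathcal R_j$, $\mathcal R_\alpha$.

\subsubsection*{The representation}
No tuple of length one or two is marked. Hence all two-element subsets of $\FF$ lie in one $P$-orbit $\Gamma$, which we regard as a graph on $\Omega$. Let $V$ be the space of real skew-symmetric matrices $(X_{vw})_{v,w\in\Omega}$ supported on $\Gamma$. Let
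\[
G=\{\pm1\}^\Omega\rtimes P
\]
act on $V$ by conjugation with signed permutation matrices.

The subgroup $\{\pm1\}^\Omega$ acts on the line belonging to the edge $\{v,w\}$ by the character $\epsilon_v\epsilon_w$. These characters are distinct, so a linear map commuting with $G$ is diagonal. Since $P$ is transitive on edges, the map is scalar. Thus $(V,G)$ is absolutely irreducible.

Let $H$ be generated by the sign changes at points of $\Omega\smallsetminus\FF$ and by the image of $B$. Then $V^H$ consists of the $B$-invariant skew-symmetric matrices supported on $\FF\times\FF$. These are the matrices
\begin{equation}\label{eq:iota}
X_{vw}=\ip{x}{c(w-v)},\qquad v\neq w\in\FF,\quad x\in\real^n .
\end{equation}
The cosets of $K$ have equal size. After rescaling the inner product of $V$, formula \eqref{eq:iota} is therefore an isometry $\real^n\cong V^H$.

\subsubsection*{Quadratic equivariants}
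The quadratic equivariants are the maps $Q$ defined by $\ip{X}{Q(Y)}=\Theta(X,Y,Y)$, where $\Theta$ is an invariant trilinear form. A product of three edge coordinates is invariant under sign changes if and only if the edges form a triangle. Hence
\begin{equation}\label{eq:Theta}
\ip{X}{Q(Y)}=\sum\theta(v_1,v_2,v_3)\,X_{v_1v_2}Y_{v_2v_3}Y_{v_3v_1},
\end{equation}
where $\theta$ is an arbitrary $P$-invariant function on the ordered triangles of $\Gamma$. To find $Q|V^H$, take $X,Y\in V^H$, corresponding to $x,y\in\real^n$. Only triangles in $\FF$ contribute.

Suppose no ordering of a triangle is marked. By Lemma~\ref{lem:ext}, all its orderings lie in one $P$-orbit. Interchanging $v_1$ and $v_2$ changes the sign of the monomial in \eqref{eq:Theta}. The triangle therefore contributes zero.

Every other triangle in $\FF$ has exactly one marked ordering, and this lies in exactly one $\mathcal R_j$. By Lemma~\ref{lem:ext}, the orderings of these triangles lie in exactly $6r$ distinct $P$-orbits, indexed by $j$ and a permutation of the three positions. The sum of the monomials over $\mathcal R_j$ is $|B|\tau^j(x,y,y)$. The six permutations give, up to the factor $\pm|B|$, the forms
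\[
\tau^j(x,y,y),\qquad\tau^j(y,x,y),\qquad\tau^j(y,y,x).
\]
The last two are equal, and the sum of all three is $3\ip{x}{(Q^j)^\sharp(y)}$. The space of restrictions is thus spanned by the $Q^j$ and the $(Q^j)^\sharp$. By (1), it equals $E$.

\subsubsection*{Higher degrees}
Let $\mathcal O$ be the $P$-orbit containing $\mathcal R_\alpha$. Lemma~\ref{lem:ext} gives $\mathcal O\cap\FF^m=\mathcal R_\alpha$. The function
\[
\sum_{(v_1,\dots,v_m)\in\mathcal O}X_{v_1v_2}Y_{v_2v_3}\cdots Y_{v_mv_1}
\]
is $G$-invariant and linear in $X$, so it defines an equivariant of degree $m-1$. On $V^H$ it equals $|B|\,x_{\alpha_1}y_{\alpha_2}\cdots y_{\alpha_m}$. Every monomial vector field of degree $m-1$ is therefore a restriction. \qed

\begin{rem}
Some arithmetic hypothesis on $E$ is needed. There are only countably many representations of finite groups. For $n\ge2$, there are uncountably many orthogonally inequivalent lines $\real\nabla C$.
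\end{rem}

\section{Exponents of solution branches}\label{sec:exp}

\subsection{Proof of Theorem~\ref{B}(2)}

Take $N\ge3$ as in Theorem~\ref{thm:field}. For a polynomial family $f$ of degree at most $N$, consider the limit points of $\lambda/\|x\|^2$ as $(x,\lambda)\to(0,0)$ through non-trivial zeros. Let $\mathcal B$ be the set of families for which $0$ is a limit point. This set is semialgebraic by the Tarski--Seidenberg theorem.

If $f\in\mathcal S^N$, there are finitely many limit points. Adding $c\|x\|^2x$ to $f$ subtracts $c$ from each of them. Thus $f+c\|x\|^2x\notin\mathcal B$ for all but finitely many $c$. It follows that $\mathcal B$ has empty interior and, being semialgebraic, is nowhere dense. On the open dense set $\mathcal S^N\smallsetminus\overline{\mathcal B}$, every non-trivial branch has $p\le q\le2p$.

Suppose now that $Q_f=\nabla C$. Along a branch of type $(p,q)$, put $r=\|x\|$, $u=x/r$ and $\mu=\lambda/r$. Then $u$ and $\mu$ are smooth in $t$, and \eqref{eq:blow} gives
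\[
\mu u+\nabla C(u)=O(t^p).
\]
Taking the inner product with $du/dt$, which is orthogonal to $u$, and integrating, we obtain $C(u(t))=C(u(0))+O(t^{p+1})$. Taking the inner product with $u$ now gives $\mu=-3C(u(0))+O(t^p)$. Hence $q=p$ or $q\ge2p$. \qed

\subsection{Branches of type C}

The construction below places feed-forward chains, of the kind used in \cite{RS}, in the derivative of $Q$ at a zero of $Q$. The chains reduce the effect of the term $\lambda x$ until it no longer influences a prescribed system of quadratic equations.

\begin{prop}\label{prop:typeC}
If $p\ge2$ and $1\le l\le p$, a branch of type $(p,p+l)$ is forced on some absolutely irreducible representation.
\end{prop}

\begin{proof}
Take Euclidean coordinates $x_0$ and $z_{ij}$, where $1\le i\le p-1$ and $0\le j\le p+1$. Abbreviate $s_i=z_{i0}$ and $w_i=z_{i,p+1}$, and set $s_p=0$. For two coordinates $y,y'$, let $\rho(y,y')=y\,\partial_{y'}-y'\partial_y$. Define
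\[
A=\sum_{i=1}^{p-1}\Big(\sum_{j=0}^{p}z_{i,j+1}\,\rho(x_0,z_{ij})+s_i\,\rho(s_1,w_i)-s_{i+1}\,\rho(x_0,w_i)\Big),
\]
and let $C=x_0^2s_l$. Each $\rho$ is tangent to spheres, so $A$ is conservative.

Apply Theorem~\ref{A} to the span of $A$ and $\nabla C$, with $N=3$. Restrict a family $f$ to $V^H$, where $Q_f=aA+b\nabla C$. If $l=p$, then $C=0$ and we put $b=0$.

Assume $a\ne0$. Let $u_0$ be the point with $x_0=1$, $z_{i1}=-(b/a)\delta_{il}$, and all other coordinates zero. Let $\tau$ be the $w_{p-1}$-component of $T_f(u_0)$. We assume that
\begin{equation}\label{eq:generic}
\tau\ne0,\qquad b\ne0\ \text{ if } l<p,\qquad \ip{T_f(u_0)}{u_0}\ne0\ \text{ if } l=p .
\end{equation}
Every cubic field on $V^H$ is a restriction. After clearing denominators, these assumptions therefore exclude a proper algebraic set of pairs $(Q_f,T_f)$.

Put $x=ru$ and $\lambda=r\mu$, where $u=(1,z)$. The right side of \eqref{eq:blow} vanishes if and only if its $z$-components and its inner product with $u$ vanish. These conditions are
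\begin{align}
\mu z_{ij}+az_{i,j+1}+\delta_{j0}\Big(b\delta_{il}-a\delta_{i1}\sum_hs_hw_h\Big)+rR_{ij}&=0,\label{eq:e1}\\
\mu w_i+a(s_1s_i-s_{i+1})+rR_{i,p+1}&=0,\label{eq:e2}\\
\mu\|u\|^2+3bs_l+r\ip{R}{u}&=0,\label{eq:e3}
\end{align}
where $0\le j\le p$ in \eqref{eq:e1}. Choose $\epsilon=\pm1$ with $-\epsilon\tau/a>0$, and substitute
\[
r=\epsilon t^p,\qquad\mu=t^l\nu,\qquad s_i=t^i\sigma_i,\qquad z_{ij}=t^{j-1}\zeta_{ij}\quad(j\ge1).
\]
Divide \eqref{eq:e1} by $t^j$, \eqref{eq:e2} by $t^{i+1}$, and \eqref{eq:e3} by $t^l$. The resulting equations are smooth in $(t,\nu,\sigma,\zeta)$. At $t=0$ they can be solved in four steps.

\begin{enumerate}
\item Equation \eqref{eq:e1} with $j=0$ becomes $a\zeta_{i1}+b\delta_{il}=0$. Hence $u=u_0$ and $R=T_f(u_0)$.
\item Since $\mu w_i=O(t^{p+1})$, equation \eqref{eq:e2} becomes
\[
\sigma_{i+1}=\sigma_1\sigma_i\quad(i\le p-2),\qquad a\sigma_1\sigma_{p-1}+\epsilon\tau=0 .
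\]
So $\sigma_i=\sigma^i$, where we take $\sigma$ to be the positive root of $\sigma^p=-\epsilon\tau/a$. This root is simple.
\item Equation \eqref{eq:e3} gives $\nu\|u_0\|^2=-3b\sigma^l$ if $l<p$, and $\nu=-\epsilon\ip{T_f(u_0)}{u_0}$ if $l=p$. By \eqref{eq:generic}, $\nu\neq0$.
\item For $1\le j\le p$, the divided equation \eqref{eq:e1} is
\[
t^{l-1}\nu\zeta_{ij}+a\zeta_{i,j+1}+\epsilon t^{p-j}R_{ij}=0 .
\]
At $t=0$, this determines $\zeta_{i2},\dots,\zeta_{i,p+1}$ in succession.
\end{enumerate}

In this order the Jacobian is block triangular, with invertible diagonal blocks. By the implicit function theorem, the solution extends smoothly to small $t$. We obtain a curve of zeros of $f$ with
\[
x=\epsilon t^pu_0+O(t^{p+1}),\qquad\lambda=\epsilon\nu(0)\,t^{p+l}+O(t^{p+l+1}).
\]
The $s_1$-coordinate of $x$ is $\epsilon\sigma t^{p+1}+O(t^{p+2})$. By Remark~\ref{rem:min}, the branch has type $(p,p+l)$.
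\end{proof}

Type $(1,1)$ is forced on $\fs_3$, and type $(1,2)$ is forced on $(\real,\mathbb Z_2)$. The types $(p,p)$ with $p\ge2$ are supplied by Theorem~\ref{D}(2), which is proved independently in Section~\ref{sec:tensor}. Together with Proposition~\ref{prop:typeC}, this proves Theorem~\ref{B}(1).

\begin{exam}
For $p=2$ and $l=1$, the fixed point space is $\real^5$, with coordinates $(x_0,s,z_1,z_2,z_3)$. Here $C=x_0^2s$ and
\[
A=(-sz_1-z_1z_2-z_2z_3,\ x_0z_1-sz_3,\ x_0z_2,\ x_0z_3,\ s^2).
\]
Every generic family has a branch with $\|x\|\asymp|\lambda|^{2/3}$. This realizes the case $1<p<q=p+1<2p$ considered in \cite[\S3.8]{AF}.
\end{exam}

\begin{rem}
The divergence of a quadratic equivariant is a linear invariant, and so vanishes \cite{IG}. Hence $\operatorname{trace}D_xf=\lambda\dim V+O(\|x\|^2)$. A branch with $\lambda>0$ and $q<2p$ is therefore unstable. By Theorem~\ref{B}(2), generic forward branches of sinks always obey the square root law.
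\end{rem}

\section{Forced dynamics}\label{sec:dyn}

\subsection{Conservative quadratic fields}

We use two standard properties of a compact hyperbolic set. First, every $C^1$-close vector field has a nearby hyperbolic set which is orbit equivalent to it \cite[\S18.2]{KH}. Second, suppose the set is hyperbolic within a locally invariant submanifold. If the linearized flow on the normal bundle has an exponential dichotomy over the set, then the set is hyperbolic in the ambient manifold. We call a hyperbolic set that is orbit equivalent to $\Lambda$ a \emph{copy} of $\Lambda$.

Conservative quadratic fields are known to carry very general dynamics \cite{Tao,TdL}. We need a version in which hyperbolicity is retained.

\begin{lemma}\label{lem:cons}
For some $d$, there is a non-zero conservative quadratic field $A$ on $\real^d$, with rational coefficients, whose restriction to the unit sphere has a copy of $\Lambda$.
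\end{lemma}

\begin{proof}
Embed a neighbourhood of $\Lambda$ in a Euclidean space, and extend the vector field so that it strongly contracts the normal directions. By $C^1$-approximation, some rational polynomial field $y'=\sum_{|\alpha|\le N}g_\alpha y^\alpha$ has a copy of $\Lambda$. We may take $N\ge2$.

Introduce a variable $z_\alpha$ for each multi-index with $2\le|\alpha|\le N$, and put $z_0=1$, $z_{e_i}=y_i$. For each such $\alpha$, choose $i=i(\alpha)$ with $\alpha_i>0$. Consider
\begin{equation}\label{eq:fast}
y'=\sum_\alpha g_\alpha z_\alpha,\qquad z_\alpha'=M(y_iz_{\alpha-e_i}-z_\alpha),
\end{equation}
where $M$ is a large integer. The critical manifold of this slow--fast system is $\{z_\alpha=y^\alpha\}$. The linearization of the fast equations is triangular, with all eigenvalues equal to $-M$. By Fenichel's theorem \cite{Fe}, over a fixed large ball there is an attracting slow manifold, on which the vector field tends in $C^1$ to the polynomial field as $M\to\infty$. So we can fix $M$ such that \eqref{eq:fast} has a copy of $\Lambda$.

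Make \eqref{eq:fast} homogeneous quadratic using a variable $x_0$ with $x_0'=0$. Give the variables $x_0$, $y_i$ and $z_\alpha$ ($|\alpha|\ge2$) the levels $0$, $1$ and $2$ respectively. Every term of the homogeneous field has the form $c\,uv\,\partial_w$, where the level of $w$ exceeds the level of $u$ by some $h\ge1$. Replace this term by
\[
cv\,(u\,\partial_w-\varepsilon^{2h}w\,\partial_u).
\]
The new field preserves $x_0^2+\varepsilon^2\|y\|^2+\varepsilon^4\|z\|^2$. Use $(y,z)$ as coordinates on the part $x_0>0$ of the unit level set. As $\varepsilon\to0$, the restricted field tends to \eqref{eq:fast} in $C^1$ on compact sets. Take $\varepsilon$ small and rational, and pass to the coordinates $(x_0,\varepsilon y,\varepsilon^2z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{C}}

Take $A$ from Lemma~\ref{lem:cons}. On $\real\times\real^d$, with coordinates $(\xi,w)$, let $E$ be spanned by $(0,A(w))$ and $\nabla(\xi\|w\|^2)$. Apply Theorem~\ref{A}. Let $a,b$ be the coordinates of $Q_f|V^H$ in this basis, and assume $ab\ne0$.

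Scale $x$ by $\lambda$ and time by $1/\lambda$. By \eqref{eq:blow}, the flow on $V^H$ becomes an $O(\lambda)$ perturbation, in $C^1$ on compact sets, of $u'=u+Q_f(u)$. In polar coordinates $w=\varrho\omega$, this limiting system is
\[
\xi'=\xi+b\varrho^2,\qquad\varrho'=\varrho(1+2b\xi),\qquad\omega'=a\varrho A(\omega).
\]
The first two equations have an equilibrium at $\xi=-1/(2b)$, $\varrho^2=1/(2b^2)$, with eigenvalues $2$ and $-1$. It corresponds to an invariant sphere, on which the vector field is a non-zero multiple of $A$.

Since $A$ is even, the antipodal map reverses its flow. The sphere therefore carries copies of both $\Lambda$ and its time reversal. They are hyperbolic in $V^H$, and persist for small $\lambda$. Whatever the sign of $\lambda$, one of them gives $\Lambda_\lambda$ when the scaling is undone. \qed

\section{Generic bifurcation on $\fs_k\boxtimes\fs_n$}\label{sec:tensor}

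\subsection{Preliminary results}

For $k\ge3$, the representation $\fs_k$ occurs once in $\fs_k\otimes\fs_k$. It follows that the quadratic equivariants of $V=\fs_k\boxtimes\fs_n$ form a line when $k,n\ge3$. This line is spanned by the gradient $Q$ of $\frac13\sum x_{ij}^3$ on $V$. For $\lambda\ne0$, the zeros of $\lambda x-Q(x)$ are the points $\lambda x^*$, where $x^*$ is a critical point of \eqref{eq:Phi}.

Two function germs are \emph{stably equivalent} if they agree up to a change of coordinates, after adding constants and non-degenerate quadratic forms in further variables \cite{AGV}. Suppose that the Hessian of a germ with respect to some of its variables is non-degenerate. By the Morse lemma with parameters, eliminating these variables through their critical point equations does not change the stable equivalence class.

\begin{lemma}\label{lem:pairs}
Let $g$ and $N$ be as in Theorem~\ref{D}. There are an integer $K\ge2$ and rational polynomials $\phi_{\alpha\beta}$ in one variable, without constant or linear terms, such that any germ
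\[
\sum_{1\le\alpha<\beta\le K}\phi_{\alpha\beta}(t_\alpha-t_\beta)+O(\|t\|^{N+1})
\]
on $\real^K/\real(1,\dots,1)$ is stably equivalent to $g+O(\|s\|^{N+1})$.
\end{lemma}

\begin{proof}
By polarization, $g=\sum_hc_hL_h(s)^{d_h}$, with rational numbers $c_h$, rational linear forms $L_h$, and $d_h\ge3$. Put
\begin{equation}\label{eq:gt}
\tilde g(s,z,\pi)=\sum_hc_hz_h^{d_h}+\sum_h\pi_h(z_h-L_h(s)).
\end{equation}
Eliminating $z$ and $\pi$ gives $g$. A perturbation of $\tilde g$ of order $N+1$ changes the result only at order $N+1$. Rename the variables $t_1,\dots,t_{K-1}$, and set $t_K=0$. The first sum then has the required form. So does the second, since the squares $(t_\alpha-t_\beta)^2$ span the rational quadratic forms.
\end{proof}

Fix distinct positive rationals $u,v$, and put $J^*=(u^2+v^2)/(u^2-v^2)$. For rational $J_0\notin\{\pm1,J^*\}$, define a germ $J(t)$ by $J(0)=J_0$ and
\begin{equation}\label{eq:J}
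u^2\Big(\frac{1+J}{1+J_0}\Big)^2-v^2\Big(\frac{1-J}{1-J_0}\Big)^2=u^2-v^2+t .
\end{equation}

\begin{lemma}\label{lem:hull}
Let $\psi$ be a rational polynomial. For every sufficiently small rational $\delta$, some finite rational convex combination of the germs $J$ equals $\delta\psi(t)+O(t^N)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:J} can be written $t=\sigma(J-J_0)+\kappa(J-J_0)^2$, where
\[
\sigma=\frac{2u^2}{1+J_0}+\frac{2v^2}{1-J_0},\qquad
\kappa=\frac{u^2}{(1+J_0)^2}-\frac{v^2}{(1-J_0)^2}.
\]
The function $\sigma$ vanishes only at $J_0=J^*$. It changes sign there, while $\kappa$ takes the non-zero value $(u^2-v^2)^2(u^{-2}-v^{-2})/4$. Inverting the quadratic gives
\[
J(t)=J_0+\sum_{i\ge1}c_i\,\kappa^{i-1}\sigma^{1-2i}\,t^i,
\]
where the $c_i$ are Catalan numbers up to sign. In particular, the jets of $J$ are rational.

Consider a non-zero linear functional on $(N-1)$-jets, and let $i$ be the highest degree that it involves. If $i\ge1$, the term of degree $i$ dominates as $J_0\to J^*$, and has opposite signs on the two sides of $J^*$. If $i=0$, the functional is a multiple of $J_0$. In both cases it takes both signs on our set of jets. Hence $0$ is an interior point of the convex hull of this set. Finally, a rational point in the convex hull of a set of rational points is a rational convex combination of them.
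\end{proof}

\subsection{Proof of Theorem~\ref{D}(1)}

\subsubsection*{Reduction to the row multipliers}
Put $y_{ij}=\frac12-x_{ij}$. Up to a constant, $\Phi$ becomes $\frac13\sum y_{ij}^3$ on the space of matrices whose row and column means all equal $\frac12$. By homogeneity we may replace $\frac12$ by any $\tau>0$; this multiplies the function by a positive constant. The constrained function is stably equivalent to the Lagrangian
\[
\sum_{i,j}\Big(\tfrac13y_{ij}^3-(a_i+b_j)(y_{ij}-\tau)\Big),
\]
where $(a,b)$ is taken modulo $a_i\mapsto a_i+c$, $b_j\mapsto b_j-c$.

Suppose that
\begin{equation}\label{eq:nondeg}
y_{ij}\ne0\quad\text{for all } i,j,\qquad\sum_i y_{ij}^{-1}\ne0\quad\text{for all } j.
\end{equation}
We can then eliminate $y_{ij}=\pm\sqrt{a_i+b_j}$, and eliminate each $b_j$ using its column constraint. This leaves a function $\Psi(a)$ on $\real^k/\real(1,\dots,1)$. With $h_{ij}=1/(2y_{ij})$, its derivatives are
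\begin{align}
\partial\Psi/\partial a_i&=-\sum_j(y_{ij}-\tau),\label{eq:dPsi}\\
D^2\Psi(\dot a,\dot a)&=-\sum_j\Big(\sum_ih_{ij}\dot a_i^2-\frac{(\sum_ih_{ij}\dot a_i)^2}{\sum_ih_{ij}}\Big).\label{eq:d2Psi}
\end{align}

\subsubsection*{Choice of the matrix}
Take $K$ and $\phi_{\alpha\beta}$ from Lemma~\ref{lem:pairs}. Divide the rows into $K$ classes of size $m$, and give the rows of class $\alpha$ the multiplier $a^*_\alpha=\alpha$.

For each pair $\alpha<\beta$, choose positive rationals $u,v$ with $u^2-v^2=\alpha-\beta$ and $u^2>K$. By Lemma~\ref{lem:hull}, there is a rational convex combination $\bar J_{\alpha\beta}$ of the germs \eqref{eq:J} with
\begin{equation}\label{eq:Jbar}
\bar J_{\alpha\beta}(t)=-\delta\phi_{\alpha\beta}'(t)+O(t^N).
\end{equation}
We use the same small rational $\delta>0$ for all pairs.

For each $J_0$ occurring in this combination, define a \emph{column of kind $(\alpha,\beta,J_0)$} as follows. Its multiplier is $b=u^2-\alpha>0$. Its entries in class $\gamma$ are $\pm\sqrt{\gamma+b}$. The mean of the signs is
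\[
\eta(1+J_0)/u\ \text{ in class }\alpha,\qquad\eta(1-J_0)/v\ \text{ in class }\beta,
\]
and zero in the other classes. Here $\eta>0$ is one rational number, so small that all these means lie in $[-1,1]$. Such columns exist whenever $m$ is a multiple of a suitable integer. Each has mean $\tau=2\eta/K$. Moreover,
\begin{equation}\label{eq:recip}
\sum_iy_{ij}^{-1}=m\eta\Big(\frac{1+J_0}{u^2}+\frac{1-J_0}{v^2}\Big),
\end{equation}
which is non-zero because $J_0\neq J^*$. Thus \eqref{eq:nondeg} holds.

Form a matrix from such columns. Use all columns of a given kind equally often. Give each pair $\alpha<\beta$ the same total number $n/\binom K2$ of columns, with the kinds in the proportions of the convex combination $\bar J_{\alpha\beta}$. The germ $\Psi$ at $a^*$ is then invariant under the group $(S_m)^K$ of permutations within the row classes.

\subsubsection*{Multipliers that are constant on classes}
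Let $a=a^*_\alpha+t_\alpha$ on class $\alpha$. In a column of kind $(\alpha,\beta,J_0)$, the entries in classes other than $\alpha,\beta$ still have mean zero. By the column constraint, the means in classes $\alpha$ and $\beta$ have the form $\eta(1+J)$ and $\eta(1-J)$. Therefore
\[
a_\alpha+b=u^2\Big(\frac{1+J}{1+J_0}\Big)^2,\qquad a_\beta+b=v^2\Big(\frac{1-J}{1-J_0}\Big)^2 .
\]
Subtracting shows that $J=J(t_\alpha-t_\beta)$ is the germ \eqref{eq:J}. Sum \eqref{eq:dPsi} over class $\alpha$. Since $\tau\binom K2=\eta(K-1)$, the constant terms cancel, and
\[
\frac{\partial\Psi}{\partial t_\alpha}=-\frac{mn\eta}{\binom K2}\Big(\sum_{\beta>\alpha}\bar J_{\alpha\beta}(t_\alpha-t_\beta)-\sum_{\beta<\alpha}\bar J_{\beta\alpha}(t_\beta-t_\alpha)\Big).
\]
By \eqref{eq:Jbar}, on this subspace $\Psi-\Psi(a^*)$ is a positive multiple of
\[
\sum_{\alpha<\beta}\phi_{\alpha\beta}(t_\alpha-t_\beta)+O(\|t\|^{N+1}).
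\]
The subspace is the fixed point space of $(S_m)^K$. In particular, $a^*$ is a critical point of $\Psi$.

\subsubsection*{The remaining directions}
Let $W_\alpha$ be the space of vectors supported on class $\alpha$ with sum zero. These are inequivalent absolutely irreducible representations of $(S_m)^K$, and their sum is complementary to the fixed point space. So $-D^2\Psi(a^*)/n$ acts on $W_\alpha$ as a scalar.

We estimate this scalar from \eqref{eq:d2Psi}. Since $\bar J_{\alpha\beta}(0)=0$, the average of $h_{ij}$ over the columns of the pair $\alpha<\beta$ is $\eta/(2u^2)$ in class $\alpha$, $\eta/(2v^2)$ in class $\beta$, and zero elsewhere. The first term of \eqref{eq:d2Psi} therefore contributes a positive number independent of $m$. For each column, the trace of the second term on $W_\alpha$ is at most $\sum_ih_{ij}^2/|\sum_ih_{ij}|$ in absolute value. By \eqref{eq:recip}, this is bounded independently of $m$. As $\dim W_\alpha=m-1$, the second term contributes $O(1/m)$.

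For large $m$, the Hessian is thus non-degenerate on each $W_\alpha$. By symmetry, eliminating these directions amounts to restricting $\Psi$ to the fixed point space. Lemma~\ref{lem:pairs} now gives the first assertion. A germ of finite Milnor number is finitely determined \cite{AGV}, so the second assertion follows by taking $N$ large. \qed

\subsection{Proof of Theorem~\ref{D}(2)}

Apply the construction to $g=s^{p+1}$. In \eqref{eq:gt} we have $\tilde g=z^{p+1}+\pi(z-s)$, so $K=4$ and $t=(s,z,\pi,0)$. Let $x^*$ be the resulting critical point of $\Phi$. The kernel of $D^2\Phi(x^*)$ is a line $\real\xi$. It corresponds to a variation $\dot a$ of the multipliers which is proportional to $(1,1,0,0)$ on the four classes. Since $Q(x^*)=x^*$, we have $D^2\Phi(x^*)x^*=-x^*$. Hence $\ip{x^*}{\xi}=0$.

We claim that $\ip{T(x^*)}{\xi}\ne0$ for some cubic equivariant $T$. Take $T=\nabla\sum_i\varrho_i^2$, where $\varrho_i=\sum_jx_{ij}^2$. In the normalization $\tau=\frac12$, we have $\varrho_i=\sum_jy_{ij}^2-n/4$. The relations $y_{ij}^2=a_i+b_j$ hold at $x^*$, and to first order along $\xi$. Thus $\varrho_i-na_i$ and $\dot\varrho_i-n\dot a_i$ are independent of $i$. Also $\sum_i\dot\varrho_i=2\ip{x^*}{\xi}=0$. Writing $\bar a$ for the mean of the $a_i$, we obtain
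\[
\ip{T(x^*)}{\xi}=2\sum_i\varrho_i\dot\varrho_i=2n^2\sum_i(a_i-\bar a)\dot a_i .
\]
This is non-zero, because $a$ is proportional to $(1,2,3,4)$ on the four classes.

Now let $f$ satisfy $Q_f\ne0$ and $\ip{T_f(x^*)}{\xi}\ne0$. By the claim, these conditions exclude a proper algebraic set. After scaling $x$, we may assume $Q_f=-Q$. Put $x=\lambda u$. By \eqref{eq:blow}, the equation $f=0$ becomes
\[
\nabla\Phi(u)+\lambda\big(T_f(u)+c'Q(u)\big)+O(\lambda^2)=0
\]
for some constant $c'$. Perform a Lyapunov--Schmidt reduction with $u=x^*+s\xi+O(s^2+|\lambda|)$. Since $\ip{Q(x^*)}{\xi}=0$, the reduced equation is
\[
\kappa s^p+\lambda\ip{T_f(x^*)}{\xi}+O(|s|^{p+1}+|\lambda s|+\lambda^2)=0,\qquad\kappa\neq0.
\]
Solving for $\lambda$ gives a smooth curve of zeros
\[
\lambda=\kappa's^p+O(s^{p+1}),\qquad x=\lambda\big(x^*+s\xi+O(s^2)\big),\qquad\kappa'\ne0 .
\]
Along this curve, $\ip{x}{\xi}$ vanishes to order exactly $p+1$. The result follows from Remark~\ref{rem:min}. \qed

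\section{Concluding comments}

For a fixed representation, the stability theorem reduces generic branching to a finite problem. Our results show that this problem can be arbitrarily complicated as the representation varies. The $C^1$ regularity in the definition of a solution branch cannot be improved to any fixed H\"older class, and no relation beyond $p\le q\le2p$ holds between the initial exponents.

The minimal models of \cite{AF} start from an explicit list of non-degenerate branches on $\fs_k$. By Theorem~\ref{D}, a description of the critical points of $\Phi$ on all the spaces $\fs_k\boxtimes\fs_n$ would have to include every isolated singularity defined over the rationals. For the values of $k,n$ constructed above, the quadratic family has a whole line of degenerate zeros. No compactly supported perturbation of it can then be a minimal model. We have not determined whether minimal models exist once generic higher order terms are added.

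The solutions in Theorems~\ref{B} and~\ref{C} are found in fixed point spaces, and we make no claim that they are attracting in $V$. The groups are also very large. It would be interesting to know the least dimension in which a generic branch has $p<q<2p$, and whether this happens for an irreducible representation of $S_k$. The exterior square of $\fs_k$, which also occurs in the neural network problem, has no quadratic equivariants and is not covered by our methods.

\begin{thebibliography}{99}

\bibitem{AF} Y Arjevani and M Field. `Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$', arXiv:2107.02422.

\bibitem{AGV} V I Arnold, S M Gusein-Zade and A N Varchenko. \emph{Singularities of Differentiable Maps, Vol.~I} (Birkh\"auser, 1985).

\bibitem{CLM} P Chossat, R Lauterbach and I Melbourne. `Steady-state bifurcation with $O(3)$-symmetry', \emph{Arch. Rational Mech. Anal.} \textbf{113} (1990), 313--376.

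\bibitem{Fe} N Fenichel. `Geometric singular perturbation theory for ordinary differential equations', \emph{J. Diff. Eqns.} \textbf{31} (1979), 53--98.

\bibitem{F89} M J Field. `Equivariant bifurcation theory and symmetry breaking', \emph{J. Dynamics and Diff. Eqns.} \textbf{1} (1989), 369--421.

\bibitem{F07} M J Field. \emph{Dynamics and Symmetry} (Imperial College Press, 2007).

\bibitem{FR89} M J Field and R W Richardson. `Symmetry breaking and the maximal isotropy subgroup conjecture for reflection groups', \emph{Arch. Rational Mech. Anal.} \textbf{105} (1989), 61--94.

\bibitem{FR92} M J Field and R W Richardson. `Symmetry breaking and branching patterns in equivariant bifurcation theory II', \emph{Arch. Rational Mech. Anal.} \textbf{120} (1992), 147--190.

\bibitem{FS} M J Field and J W Swift. `Stationary bifurcation to limit cycles and heteroclinic cycles', \emph{Nonlinearity} \textbf{4} (1991), 1001--1043.

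\bibitem{FGSBL} A Franci, M Golubitsky, I Stewart, A Bizyaeva and N E Leonard. `Breaking indecision in multiagent, multioption dynamics', \emph{SIAM J. Appl. Dyn. Syst.} \textbf{22} (2023).

\bibitem{GW} J Guckenheimer and P Worfolk. `Instant chaos', \emph{Nonlinearity} \textbf{5} (1992), 1211--1222.

\bibitem{He} B Herwig. `Extending partial isomorphisms on finite structures', \emph{Combinatorica} \textbf{15} (1995), 365--371.

\bibitem{Hr} E Hrushovski. `Extending partial isomorphisms of graphs', \emph{Combinatorica} \textbf{12} (1992), 411--416.

\bibitem{IG} E Ihrig and M Golubitsky. `Pattern selection with $O(3)$ symmetry', \emph{Physica D} \textbf{13} (1984), 1--33.

\bibitem{KH} A Katok and B Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems} (Cambridge University Press, 1995).

\bibitem{LM} R Lauterbach and P Matthews. `Do absolutely irreducible group actions have odd dimensional fixed point spaces?', arXiv:1011.3986.

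\bibitem{RS} B Rink and J Sanders. `Amplified Hopf bifurcations in feed-forward networks', \emph{SIAM J. Appl. Dyn. Syst.} \textbf{12} (2013), 1135--1157.

\bibitem{SG} I Stewart and M Golubitsky. `Synchrony-breaking bifurcation at a simple real eigenvalue for regular networks 1: 1-dimensional cells', \emph{SIAM J. Appl. Dyn. Syst.} \textbf{10} (2011), 1404--1442.

\bibitem{Tao} T Tao. `On the universality of the incompressible Euler equation on compact manifolds', \emph{Discrete Contin. Dyn. Syst.} \textbf{38} (2018), 1553--1565.

\bibitem{TdL} F Torres de Lizaur. `Chaos in the incompressible Euler equation on manifolds of high dimension', \emph{Invent. Math.} \textbf{228} (2022), 687--715.

\bibitem{V} R Vakil. `Murphy's law in algebraic geometry: badly-behaved deformation spaces', \emph{Invent. Math.} \textbf{164} (2006), 569--590.

\end{thebibliography}

\end{document}
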